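# Quasi-polynomial reduction of Cartesian symmetric cone horizontal linear complementarity problems to $P$-matrix linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that Cartesian $P_*(\kappa)$ horizontal linear complementarity problems over symmetric cones are, up to a quasi-polynomial overhead, no harder than ordinary $P$-matrix linear complementarity problems. The input, of binary length $N$, consists of rational problem data, the parameter $\kappa$, a strictly feasible point and an accuracy $\epsilon$. Given a subroutine for $P$-matrix problems, our deterministic algorithm finds a strictly feasible point with complementarity gap at most $\epsilon$ in time $N^{O(\log N)}$. Every matrix passed to the subroutine has handicap at most $\kappa$. A randomized version calls the subroutine only on problems of polynomial size. If the simple factors of the cone have bounded rank, then there is a polynomial reduction. It follows that the Cartesian problem has a quasi-polynomial algorithm if and only if the $P$-matrix problem has one. The result covers semidefinite cones of arbitrary order, although these have no small polyhedral approximations.

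**Keywords** Horizontal linear complementarity problem · Cartesian product of symmetric cones · $P$-matrix · Handicap · Quasi-polynomial reduction

JEL code: C61

## 1 Introduction

A linear complementarity problem (LCP) with a $P$-matrix has a unique solution for every right-hand side, but no polynomial algorithm is known for finding it. Kojima et al. [16] introduced the $P_*(\kappa)$-matrices, which include all $P$-matrices as $\kappa$ varies. They gave interior-point algorithms (IPAs) with an iteration bound linear in $\kappa$. The least admissible $\kappa$, called the handicap, can be exponential in the bit size of the matrix. E.-Nagy and Végh [10] proved that it is at most exponential, and replaced it in the running time by its infimum over row scalings. Ma, Végh and Vladu [19] lowered the dependence on the handicap to $\sqrt{1+\kappa}$. All these results concern the nonnegative orthant.

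The Cartesian $P$-property for semidefinite problems was studied by Chen and Qi [6], and the Cartesian $P_*(\kappa)$-property over symmetric cones by Luo and Xiu [18]. Asadi et al. [1] introduced the Cartesian symmetric cone horizontal linear complementarity problem (SCHLCP). Many IPAs have since been carried over from LCPs to this setting, each with its own analysis. In particular, Darvay and Rigó [9] extended the predictor-corrector IPA of [8] and recovered its iteration bound, which is linear in $\kappa$. Their work suggests a general question. Does *every* algorithm for $P_*(\kappa)$-LCPs extend to Cartesian products of symmetric cones, or do the cones add a difficulty of their own? The answer is least clear when $\kappa$ is exponentially large, since the bounds for IPAs are then exponential for both problems.

There are several ways of replacing a cone by a polyhedral one. Ben-Tal and Nemirovski [4] approximated second-order cones by small linear systems. This is impossible for semidefinite cones: by Braun et al. [5] and Fawzi [13], even a coarse approximation needs exponentially many inequalities in a power of the order. Simplicial decomposition [17] generates points of the feasible set adaptively, but we know of no useful bound on its number of rounds in our setting. Clarkson's sampling algorithms [7] do have such bounds, and Gärtner et al. [14] showed that they apply to generalized LCPs with the $P$-property. They inspect an explicit list of constraints, however, and for a discretized cone this list is exponentially long.

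In this paper we answer the question up to a quasi-polynomial factor. Let $N$ be the binary length of the input, which includes $\kappa$, the accuracy and a strictly feasible point. We reduce the Cartesian $P_*(\kappa)$-SCHLCP, in time $N^{O(\log N)}$, to $P$-matrix LCPs of handicap at most $\kappa$ (Theorem 1). For simple factors of bounded rank we give a polynomial reduction (Theorem 2). The LCP solver is arbitrary and need not be an IPA. In particular, the bounds of [10] and [19] extend to the Cartesian problem at the price of this overhead. To our knowledge, this is the first such reduction that covers semidefinite cones.

We take the recursion scheme from Clarkson [7], but replace his random sample by a sublevel set of the logarithmic barrier. This is suggested by the analogy between random polytopes and floating bodies [3]. The sample and the set of its violators then become convex sets of the same kind, with short descriptions, and nothing has to be enumerated. After $O(\log N)$ levels the barrier is nearly quadratic on every remaining set, and the technique of [4] becomes applicable.

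Section 2 states the problem and brings it to a standard form. Section 3 introduces restricted problems, and Subsection 3.1 describes the sets that generate them. The reduction is given in Section 4 and analysed in Section 5. Section 6 discusses what remains open.

## 2 The Cartesian $P_*(\kappa)$ horizontal problem over symmetric cones

The facts that we need about Euclidean Jordan algebras are collected in the Appendix. Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of such algebras, with cone of squares $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$, identity $e$, dimension $n$ and rank $r$. We regard $\mathcal V_i$ as a subspace of $\mathcal V$, of dimension $n_i$ and rank $r_i$. The component of $x$ in $\mathcal V_i$ is $x^{(i)}$, and $\|\cdot\|$ is the Frobenius norm. For linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, the problem is

$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x\succeq0,\quad s\succeq0. \tag{SCHLCP}$$

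For $\kappa\ge0$ put

$$\pi(u,v)=\sum_{i=1}^m\langle u^{(i)},v^{(i)}\rangle+4\kappa\sum_{i=1}^m\max\{0,\langle u^{(i)},v^{(i)}\rangle\}.$$

We assume that $(Q,R)$ has the $P_*(\kappa)$-property, that is, $Qu+Rv=0$ implies $\pi(u,v)\ge0$. When all $\mathcal V_i=\mathbb R$ and the equation is $v=Wu$, this says that $W$ is a $P_*(\kappa)$-matrix.

If each block product is increased by a nonnegative amount, then $\pi$ increases by at least the sum of these amounts. Splitting a block into smaller blocks does not decrease $\pi$. We therefore take every $\mathcal V_i$ to be simple.

We work in the Turing model. The algebras are given by bases in which the product, the identity and the trace are rational. The *input* consists of these data, rational $Q,R,q,\kappa$, a rational $\epsilon\in(0,1)$, and a rational pair with

$$Qx^0+Rs^0=q,\qquad x^0\succ0,\quad s^0\succ0. \tag{IPC}$$

This pair need not be close to the central path. The binary length of the input is $N$, so $\kappa$ and $\epsilon$ contribute only their numbers of digits. An *$\epsilon$-solution* is a rational pair with $Qx+Rs=q$, $x\succ0$, $s\succ0$ and $\langle x,s\rangle\le\epsilon$.

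**Lemma 1** *In polynomial time one can compute a rational invertible operator $M$, a rational $b\in\mathcal V$ and rational $\alpha,\delta_0\in(0,1]$ such that, for all $h\in\mathcal V$,*

$$\pi(h,Mh)\ge0,\qquad \max_i\langle h^{(i)},(Mh)^{(i)}\rangle\ge\alpha\left(\|h\|^2+\|Mh\|^2\right). \tag{1}$$

*Furthermore, suppose that*

$$z^*=My^*+b,\qquad y^*\succeq0,\quad z^*\succeq0,\qquad\langle y^*,z^*\rangle=0. \tag{2}$$

*Then an $\epsilon$-solution can be computed in polynomial time from any rational $z$ with $\|z-z^*\|\le\delta_0$.*

**Proof** Let $\sigma=\min\{1,1/tr((x^0)^{-1}+(s^0)^{-1})\}$, so that $x^0,s^0\succeq\sigma e$. Put

$$\rho=1+tr(x^0+s^0),\quad B=\frac{2(1+4\kappa)\rho^2}{\sigma},\quad\beta=\min\Big\{\frac\sigma2,\frac{\epsilon}{12rB}\Big\},\quad\eta=\frac{\beta}{12rB}.$$

We use the invertible change of variables

$$y=x+\eta s-\beta e,\qquad z=s+\eta x-\beta e. \tag{3}$$

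Let $\mathcal L=\{(u,v):Qu+Rv=0\}$. If $(u,v)\in\mathcal L$ and $u+\eta v=0$, then $0\le\pi(u,v)=-\eta\|v\|^2$, so $u=v=0$. Since $\dim\mathcal L\ge n$, the map $(u,v)\mapsto h=u+\eta v$ is a bijection of $\mathcal L$ onto $\mathcal V$. Define $Mh=v+\eta u$ and $b=z^0-My^0$, where $(y^0,z^0)$ corresponds to $(x^0,s^0)$. Then $Qx+Rs=q$ is equivalent to $z=My+b$. We have

$$\langle h^{(i)},(Mh)^{(i)}\rangle=(1+\eta^2)\langle u^{(i)},v^{(i)}\rangle+\eta\big(\|u^{(i)}\|^2+\|v^{(i)}\|^2\big),$$

and hence

$$\pi(h,Mh)\ge\eta(\|u\|^2+\|v\|^2)\ge\frac\eta4(\|h\|^2+\|Mh\|^2).$$

This gives (1) with $\alpha=\eta/(4m(1+4\kappa))$. From (1) we get $\|Mh\|\ge\alpha\|h\|$, so $M$ is invertible.

Next, $y^0,z^0\succeq\frac\sigma2e$ and $\|y^0\|,\|z^0\|\le\rho$. Each block product of $(y^*-y^0,z^*-z^0)$ is at most the corresponding block product of $(y^0,z^0)$. Thus

$$0\le\pi(y^*-y^0,z^*-z^0)\le(1+4\kappa)\langle y^0,z^0\rangle-\langle y^*,z^0\rangle-\langle y^0,z^*\rangle,$$

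which yields $tr(y^*+z^*)\le B$.

Set $\delta_0=\alpha\beta/4$. Given $z$, let $y=M^{-1}(z-b)$ and obtain $(x,s)$ from (3). Both $\|y-y^*\|$ and $\|z-z^*\|$ are at most $\beta/4$. Therefore

$$(1-\eta^2)x=y^*+\beta e+\xi,\qquad\|\xi\|\le\frac\beta4+\eta(B+1+\sqrt r)\le\frac\beta2.$$

So $0\prec(1-\eta^2)x\preceq y^*+\frac32\beta e$, and the same holds for $s$ and $z^*$. Finally,

$$(1-\eta^2)^2\langle x,s\rangle\le\frac32\beta B+\frac94\beta^2r\le3r\beta B\le\frac\epsilon4.$$

Since $(1-\eta^2)^2\ge\frac14$, the pair $(x,s)$ is an $\epsilon$-solution. ∎

## 3 Restricted problems

Let $\Delta_i=\{p\in\mathcal K_i:tr(p)=1\}$ and $\Delta=\Delta_1\cup\dots\cup\Delta_m$. Every $p\in\Delta$ has $\|p\|\le1$. For a compact set $A\subseteq\Delta$, let $C(A)$ be the convex cone generated by $A$, with $C(\emptyset)=\{0\}$. This cone is closed and is the Cartesian product of its blocks. The *restricted problem* of $A$ is

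$$z=My+b,\qquad y\in C(A),\qquad\langle p,z\rangle\ge0\ \ (p\in A),\qquad\langle y,z\rangle=0. \tag{4}$$

A variational inequality with a continuous uniformly $P$ function on a product of closed convex sets has exactly one solution [11, Proposition 3.5.10]. By (1), problem (4) therefore has a unique solution $(y(A),z(A))$. It satisfies $\langle y^{(i)},z^{(i)}\rangle=0$ for every $i$. For $A=\Delta$ it is the solution of (2).

Applying (1) to $h=y=y(A)$ gives $\alpha(\|y\|^2+\|My\|^2)\le\|y\|\|b\|$, so $\|y\|,\|My\|\le\|b\|/\alpha$. Fix an integer $\Lambda\ge4r(1+\|b\|)/\alpha^2$ of polynomial length. Then, for every $A$,

$$tr(y(A))\le\frac{\alpha\Lambda}2,\qquad\|z(A)\|\le\frac{\alpha\Lambda}2. \tag{5}$$

By Carathéodory's theorem, $y(A)$ is a nonnegative combination of at most $n$ points of $A$. We fix such a set of points and call it the *support* of $A$. It is used only in the analysis.

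**Lemma 2** *Let $A'\subseteq A\subseteq\Delta$ be compact, with solutions $(y',z')$ and $(y,z)$. Put $\Theta=\|y-y'\|^2+\|z-z'\|^2$.*

*i. If $\gamma\ge0$ and $\langle p,z'\rangle\ge-\gamma$ on the support of $A$, then $\Theta\le\Lambda\gamma$.*

*ii. For every $\hat y\in C(A')$ we have $\Theta\le\Lambda\|y-\hat y\|$.*

**Proof** By (1), blockwise complementarity and $C(A')\subseteq C(A)$, some block $i$ satisfies

$$\alpha\Theta\le-\langle y'^{(i)},z^{(i)}\rangle-\langle y^{(i)},z'^{(i)}\rangle\le-\langle y^{(i)},z'^{(i)}\rangle.$$

In case i the last expression is at most $\gamma\,tr(y)$. In case ii it is at most $\|y-\hat y\|\|z'\|$, because $\langle\hat y^{(i)},z'^{(i)}\rangle\ge0$. Now apply (5). ∎

All our procedures have the following form. For $\delta\in(0,1]$ put

$$\tau=\Big(\frac{\delta}{4\Lambda}\Big)^4,\qquad\delta^-=\Big(\frac{\delta}{4\Lambda}\Big)^5. \tag{6}$$

A *run in $A$ with accuracy $\delta$* consists of compact sets $A_1\subseteq\dots\subseteq A_T\subseteq A$ and vectors $z_t$ with $\|z_t-z(A_t)\|\le\tau/2$. Round $t$ defines the halfspace

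$$H_t=\{p:\langle p,z_t\rangle\le-\tau\}. \tag{7}$$

From (4) and (5) we obtain

$$H_t\cap A_t=\emptyset,\qquad\|z_t\|\le\Lambda. \tag{8}$$

### 3.1 Determining the generators from sublevel sets of the barrier

On $\mathcal V_i$ let $F(p)=-\log\det p$ for $p\in\operatorname{int}\mathcal K_i$, and $F(p)=+\infty$ otherwise. The function $F$ is convex, and it is nonnegative on $\Delta_i$.

A *slice* is a pair $S=(\Pi,c)$, where $\Pi\subseteq\{p\in\mathcal V_i:tr(p)=1\}$ is a rational polytope given by inequalities, and $c$ is rational. We identify $S$ with the compact convex set $\{p\in\Pi:F(p)\le c\}\subseteq\Delta_i$. Its *depth* is

$$\operatorname{dep}(S)=c-\min_{\Pi}F,$$

with $\min_\emptyset F=+\infty$. For a closed rational halfspace $H$ we write $S\cap H=(\Pi\cap H,c)$. The reduction rests on an immediate consequence of this definition:

$$H\cap(\Pi,c-h)=\emptyset\quad\Longrightarrow\quad\operatorname{dep}(S\cap H)\le h. \tag{9}$$

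Thus, if $h$ is half the depth of $S$, then the inner part $(\Pi,c-h)$ and every cap of $S$ that misses it have at most half the depth of $S$.

Slices of small depth are replaced by polytopes. Suppose that

$$\operatorname{dep}(S)\le d,\qquad0<d\le2^{-14},\qquad64d^{3/2}\le d'\le d. \tag{10}$$

Lemma 5 constructs a polytope $E(S,d,d')$, called a *core* of $S=(\Pi,c)$, such that

$$(\Pi,c-d')\subseteq E(S,d,d')\subseteq S. \tag{11}$$

## 4 New reduction algorithm

Define

$$\nu_0=14,\quad\nu_{\ell+1}=\Big\lfloor\frac{3\nu_\ell}2\Big\rfloor-6,\qquad d_\ell=2^{-\nu_\ell},\qquad D_k=\Big(\frac32\Big)^kd_0.$$

By induction,

$$\nu_\ell\ge13+(3/2)^\ell,\qquad64d_\ell^{3/2}\le d_{\ell+1}\le d_\ell. \tag{12}$$

Both procedures below receive a finite family $\mathcal S$ of slices and approximate $z(\bigcup\mathcal S)$ within $\delta$. The quantities $\tau$, $\delta^-$ and $H_t$ are given by (6) and (7).

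---

**Algorithm 4.1: Polyhedral step** $\mathrm{POLY}(\mathcal S,\delta)$

*Assume that $\delta\le\operatorname{dep}(S)\le d_0$ for all $S\in\mathcal S$.*

**begin**

1. Let $g$ be the least index with $d_g<2\delta^-$. Put $T:=ng+1$ and $\mathcal G_1:=\{(S,0):S\in\mathcal S\}$.
2. **for** $t:=1$ **to** $T$ **do**
   - let $A_t$ be the union of the cores $E(S,d_\ell,d_{\ell+1})$ over $(S,\ell)\in\mathcal G_t$;
   - compute $z(A_t)$ from one $P$-matrix LCP (Lemma 6);
   - round $z(A_t)$ to a vector $z_t$ on a dyadic grid, with error at most $\tau/2$;
   - put $\mathcal G_{t+1}:=\mathcal G_t\cup\{(S\cap H_t,\ell+1):(S,\ell)\in\mathcal G_t,\ \ell\le g-2\}$.
3. **return** $z_T$.

**end.**

---

**Algorithm 4.2: Recursive step** $\mathrm{REC}(\mathcal S,k,\delta)$

*Assume that $\delta\le\operatorname{dep}(S)\le D_k$ for all $S\in\mathcal S$.*

**begin**

1. **if** $k=0$ **then return** $\mathrm{POLY}(\mathcal S,\delta)$.
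2. For each $S=(\Pi,c)\in\mathcal S$ choose a rational $h_S$ with $\frac13\operatorname{dep}(S)\le h_S\le\frac23\operatorname{dep}(S)$. Let $\mathcal W_1$ consist of the slices $(\Pi,c-h_S)$.
3. **for** $t:=1$ **to** $n+1$ **do**
   - put $z_t:=\mathrm{REC}(\mathcal W_t,k-1,\delta^-)$;
   - put $\mathcal W_{t+1}:=\mathcal W_t\cup\{S\cap H_t:S\in\mathcal S,\ S\cap H_t\text{ is accepted}\}$.
4. **return** $z_{n+1}$.

**end.**

---

The acceptance test must accept every slice of depth at least $2\delta^-$ and reject every slice of depth less than $\delta^-$. It is implemented after Lemma 3.

To start the recursion, put

$$\delta_1=\frac{\delta_0}2,\qquad\theta=\frac{\delta_1^2}{2\Lambda^2}. \tag{13}$$

Choose an integer $c_0$ with $1\le c_0-r\log(r/\theta)\le3$. Let $\Pi_i$ be the intersection of the hyperplane $tr(p)=1$ in $\mathcal V_i$ with a coordinate box, of polynomial binary length, that contains $\Delta_i$. Let $\mathcal S_0=\{(\Pi_i,c_0):1\le i\le m\}$, and let $k_0$ be the least integer with $D_{k_0}\ge c_0$. The reduction computes $\mathrm{REC}(\mathcal S_0,k_0,\delta_1)$ and converts the result by Lemma 1.

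## 5 Analysis of the reduction algorithm

### 5.1 Technical lemmas

The first lemma lets us estimate depths.

**Lemma 3** *Let $(\Pi,c)$ be a slice and $\gamma\in(0,1]$ be rational. One can either conclude that $\min_\Pi F>c$, or find a rational $a\in\Pi$ with*

$$F(a)\le\min\{c,\min_\Pi F\}+\gamma.$$

*The time is polynomial in $N$, $|c|$ and the binary length of $(\Pi,c,\gamma)$.*

**Proof** We may assume that $c\ge0$ and $\Pi\ne\emptyset$. Put $t_0=4^{-\lceil c\rceil-2}$. Let $\phi(t)=-\log t$ for $t\ge t_0$, and extend $\phi$ to $\mathbb R$ by its tangent at $t_0$. The function $\bar F(p)=\sum_j\phi(\lambda_j(p))$ is convex and satisfies $\bar F\le F$. It has Lipschitz constant $\sqrt r/t_0$ and can be evaluated to any precision in polynomial time.

The function $\psi(t)=\phi(t)+t-1$ is nonnegative, and it exceeds $c+1$ for $t\le t_0$. On $\Pi$ we have $\bar F(p)=\sum_j\psi(\lambda_j(p))+r_i-1$. Hence $p\in\Pi$ and $\bar F(p)\le c+1$ imply $\bar F(p)=F(p)$.

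A convex function with such an evaluation oracle can be minimized over a rational polytope, to any accuracy, in polynomial time. This is [15, Theorem 4.3.13], applied in the affine hull of the polytope. We thus find $a\in\Pi$ with $\bar F(a)\le\min_\Pi\bar F+\gamma/4$, and estimate $\bar F(a)$ within $\gamma/4$. If the estimate exceeds $c+\gamma/2$, then $\min_\Pi F>c$. Otherwise $F(a)=\bar F(a)$, and $a$ has the required property. ∎

The acceptance test applies Lemma 3 to $(\Pi,c-2\delta^-)$ with $\gamma=\delta^-$, and accepts $(\Pi,c)$ if a point is returned. Lemma 3 also gives $\operatorname{dep}(S)$ within $\delta/20$ in step 2 of Algorithm 4.2. We can therefore choose $h_S$ on a dyadic grid whose mesh is of order $\delta$.

The next lemma is a rational form of the folding construction of Ben-Tal and Nemirovski [4]. The identity behind it also underlies the approximation of the square in [21].

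**Lemma 4** *Let $\mathcal Q$ be a rational positive definite quadratic form on $\mathcal V_i$, and let $\gamma>0$ be rational. In polynomial time one can construct a rational polytope $Z$ in variables $(h,\xi)$ and an affine function $\chi(\xi)$ with the following properties.*

*i. $\mathcal Q(h)\le\chi(\xi)$ for all $(h,\xi)\in Z$.*

*ii. If $\mathcal Q(h)\le1$, then some $\xi$ satisfies $(h,\xi)\in Z$ and $\chi(\xi)\le\mathcal Q(h)+\gamma$.*

**Proof** By Gaussian elimination and scaling by powers of two, write $\mathcal Q=\sum_j\omega_j\zeta_j^2$. Here the $\zeta_j$ are independent rational linear forms and $\omega_j\in[1,4]$. For each form $\zeta$ impose

$$\xi_0\ge|\zeta|,\qquad\xi_k\ge|\xi_{k-1}-2^{-k}|\quad(1\le k\le l),\qquad\xi_l\le2^{-l}.$$

These inequalities bound all the variables. Since $\xi_{k-1}^2=(\xi_{k-1}-2^{-k})^2+2^{1-k}\xi_{k-1}-4^{-k}$, they imply

$$\zeta^2\le4^{-l}+\sum_{k=1}^l\big(2^{1-k}\xi_{k-1}-4^{-k}\big). \tag{14}$$

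If $|\zeta|\le1$, take $\xi_0=|\zeta|$ and $\xi_k=|\xi_{k-1}-2^{-k}|$. Then $\xi_k\le2^{-k}$, and the two sides of (14) differ by at most $4^{-l}$. Let $\chi$ be the sum of the right-hand sides with weights $\omega_j$, and choose $l$ with $4n_i4^{-l}\le\gamma$. ∎

We now construct the cores. The estimates express the self-concordance of $F$ [20].

**Lemma 5** *Let $S=(\Pi,c)$ and rational $d,d'$ satisfy (10). One can construct a rational polytope whose projection $E(S,d,d')$ satisfies (11). The time is polynomial in $N$, $|c|$ and the binary length of $(\Pi,c,d,d')$.*

**Proof** Apply Lemma 3 to $(\Pi,c-d')$ with $\gamma=d'$. If it concludes that $\min_\Pi F>c-d'$, take $E=\emptyset$. Otherwise we obtain a rational $a\in S$.

For $p\in\mathcal V_i$, let $\mu_j$ be the eigenvalues of $P(a^{-1/2})(p-a)$. Put

$$t^2=\sum_j\mu_j^2=\mathcal Q(p-a),\qquad\mathcal Q(h)=\langle h,P(a^{-1})h\rangle.$$

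The form $\mathcal Q$ is rational and positive definite. We have $\sum_j\mu_j=\langle a^{-1},p-a\rangle$. If all $\mu_j>-1$, then $F(p)=F(a)-\sum_j\log(1+\mu_j)$.

Let $p\in S$. The midpoint of $a$ and $p$ lies in $\Pi$, where $F\ge c-d$. Thus

$$\frac12\sum_j\log\Big(1+\frac{\mu_j^2}{4(1+\mu_j)}\Big)=\frac{F(a)+F(p)}2-F\Big(\frac{a+p}2\Big)\le d.$$

It follows that $\sum_j\mu_j^2/(4(1+\mu_j))\le\exp(2d)-1\le2.01d$. In particular every $\mu_j\le\frac13$, and so

$$t^2\le11d\qquad\text{for all }p\in S. \tag{15}$$

For any $p$ with $t^2\le12d$, the series of the logarithm gives

$$\Big|F(p)-F(a)+\langle a^{-1},p-a\rangle-\frac{t^2}2\Big|\le\frac{t^3}{3(1-t)}\le15d^{3/2}\le\frac{d'}4. \tag{16}$$

Take $Z$ and $\chi$ from Lemma 4 with $\gamma=d'/4$, and a rational $f_0$ with $|f_0-F(a)|\le d'/8$. Put $f(p,\xi)=f_0-\langle a^{-1},p-a\rangle+\chi(\xi)/2$. Let $E$ be the set of $p\in\Pi$ for which some $\xi$ satisfies

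$$(p-a,\xi)\in Z,\qquad\chi(\xi)\le12d,\qquad f(p,\xi)\le c-\frac{d'}2.$$

If $p\in E$, then $t^2\le12d$, and (16) gives $F(p)\le f(p,\xi)+3d'/8\le c$. Conversely, let $p\in\Pi$ and $F(p)\le c-d'$. By (15) and Lemma 4 we can choose $\xi$ with $\chi(\xi)\le t^2+d'/4\le12d$. Then (16) gives $f(p,\xi)\le F(p)+d'/2\le c-d'/2$, so $p\in E$. ∎

The following lemma is the only place where the LCP subroutine is called.

**Lemma 6** *Let $A\subseteq\Delta$ be a finite union of projections of rational polytopes, each projection lying in one block. Then $z(A)$ can be computed exactly by solving one LCP whose matrix is a $P$-matrix of handicap at most $\kappa$. The remaining work, and the length of this LCP, are polynomial in $N$ and the total length of the polytopes.*

**Proof** Discard the empty polytopes, homogenize the others and split the free variables. This gives

$$C(A)=\{G\xi:\xi\ge0,\ J\xi\ge0\},$$

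where $G$ and $J$ are rational and block diagonal with respect to the $m$ blocks. Let $G^*$ be the adjoint of $G$. Consider the LCP $0\le w\perp Ww+f\ge0$, where

$$w=\begin{pmatrix}\xi\\\lambda\end{pmatrix},\qquad W=\begin{pmatrix}G^*MG&-J^T\\J&0\end{pmatrix},\qquad f=\begin{pmatrix}G^*b\\0\end{pmatrix}.$$

By linear programming duality and (4), this LCP is solvable, and each solution has $G\xi=y(A)$. Taking a vertex of a complementary face, we see that some solution $w^*$ has polynomial length. Hence $y(A)$ has polynomial length too.

Let $I_i$ be the set of coordinates of $w$ that belong to block $i$. The terms with $J$ cancel within each block, so for every $w$

$$\sum_{j\in I_i}w_j(Ww)_j=\langle(G\xi)^{(i)},(MG\xi)^{(i)}\rangle. \tag{17}$$

Splitting blocks does not decrease $\pi$, so (1) shows that $W$ is a $P_*(\kappa)$-matrix. For $\gamma>0$, the coordinatewise version of $\pi$ is at least $\gamma\|w\|^2$ on the pair $(w,(W+\gamma I)w)$. Thus $W+\gamma I$ is a $P_*(\kappa)$-matrix. It is also a $P$-matrix, because every $w\ne0$ has a coordinate with $w_j((W+\gamma I)w)_j>0$.

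Let $w=(\xi,\lambda)$ solve the LCP with data $(W+\gamma I,f)$. Complementarity of $w$ and of $w^*$ gives

$$(w-w^*)_j\,(W(w-w^*))_j\le\gamma w_j(w_j^*-w_j)\le\frac\gamma4(w_j^*)^2.$$

By (17) and (1), we get $\alpha\|G\xi-y(A)\|^2\le\gamma\|w^*\|^2/4$. For a sufficiently small $\gamma$ of polynomial length, continued fractions [15, Section 5.1] recover $y(A)$ from $G\xi$. Then $z(A)=My(A)+b$. ∎

### 5.2 The number of rounds

Consider a run in $A$ with accuracy $\delta$. We say that round $t$ *exposes* a point $p$ if $\langle p,z_t\rangle<-2\tau$.

**Lemma 7** *If every $p\in A$ is exposed in at most $g$ rounds and $T>ng$, then $\|z_T-z(A)\|\le\delta$.*

**Proof** Some round $t$ exposes no point of the support of $A$. On this support $\langle p,z(A_t)\rangle\ge-3\tau$, so Lemma 2 i gives $\|y(A_t)-y(A)\|^2\le3\Lambda\tau$. Since $y(A_t)\in C(A_T)$, Lemma 2 ii and (6) yield

$$\|z(A_T)-z(A)\|^4\le3\Lambda^3\tau\le(\delta/2)^4.$$

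It remains to add $\|z_T-z(A_T)\|\le\tau/2\le\delta/2$. ∎

**Lemma 8** *Let $p,a\in\Delta_i$, and put $\hat p=(1-\frac\tau{2\Lambda})p+\frac\tau{2\Lambda}a$. If round $t$ exposes $p$, then $p,\hat p\in H_t$. Consequently, if $p$ lies in a slice $S$ of depth at least $\delta$ and is exposed in rounds $t_1,\dots,t_\ell$, then*

$$\operatorname{dep}(S\cap H_{t_1}\cap\dots\cap H_{t_\ell})\ge2\delta^-.$$

**Proof** We have $\|\hat p-p\|\le\tau/\Lambda$ and $\|z_t\|\le\Lambda$, which gives the first assertion. For the second, write $S=(\Pi,c)$ and let $a$ minimize $F$ on $\Pi$. Then $\hat p\in\Pi$, and convexity gives $F(\hat p)\le c-\tau\delta/(2\Lambda)=c-2\delta^-$. ∎

### 5.3 The polyhedral step

**Lemma 9** *Under its stated assumption, Algorithm 4.1 is well defined and returns a vector within $\delta$ of $z(\bigcup\mathcal S)$.*

**Proof** Every $(S,\ell)\in\mathcal G_t$ satisfies $\operatorname{dep}(S)\le d_\ell$. This holds for $t=1$. If it holds for $t$, then the cores exist by (12). They are disjoint from $H_t$ by (8), so (11) and (9) give $\operatorname{dep}(S\cap H_t)\le d_{\ell+1}$. The sets $A_t$ and vectors $z_t$ therefore form a run in $\bigcup\mathcal S$.

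Suppose that a point $p\in S\in\mathcal S$ is exposed in rounds $t_1<\dots<t_g$. Put $S_\ell=S\cap H_{t_1}\cap\dots\cap H_{t_\ell}$. By induction, $(S_\ell,\ell)\in\mathcal G_{t_{\ell+1}}$ for $0\le\ell<g$. The halfspace $H_{t_g}$ misses the core of $S_{g-1}$, so $\operatorname{dep}(S_g)\le d_g<2\delta^-$. This contradicts Lemma 8. Hence Lemma 7 applies. ∎

### 5.4 The recursive step

**Lemma 10** *Under its stated assumption, Algorithm 4.2 is well defined and returns a vector within $\delta$ of $z(\bigcup\mathcal S)$.*

**Proof** We use induction on $k$. The case $k=0$ is Lemma 9. Let $k\ge1$ and put $A_t=\bigcup\mathcal W_t$.

We first show that all slices in $\mathcal W_t$ have depth in $[\delta^-,D_{k-1}]$. Those in $\mathcal W_1$ have depth in $[\delta/3,D_{k-1}]$. Suppose that the claim holds for $t$. The induction hypothesis on $k$ gives $\|z_t-z(A_t)\|\le\delta^-\le\tau/2$. By (8), the halfspace $H_t$ misses $(\Pi,c-h_S)$ for every $S=(\Pi,c)\in\mathcal S$. Then (9) gives

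$$\operatorname{dep}(S\cap H_t)\le h_S\le D_{k-1}.$$

The acceptance test gives the lower bound, and the claim holds for $t+1$. Thus all recursive calls are legitimate, and they produce a run in $\bigcup\mathcal S$.

Let $p\in S\in\mathcal S$ be exposed in round $t$. By Lemma 8, the slice $S\cap H_t$ contains $p$ and is accepted. So $p\in A_{t'}$ for all $t'>t$, and by (8) it is never exposed again. Lemma 7 with $g=1$ completes the proof. ∎

### 5.5 Complexity bound

First we bound the error caused by staying away from the boundary of $\mathcal K$.

**Lemma 11** *Let $\theta$ be given by (13). Suppose that a compact set $A\subseteq\Delta$ contains $(1-\theta)p+\theta e^{(i)}/r_i$ for all $i$ and all $p\in\Delta_i$. Then $\|z(A)-z^*\|\le\delta_1$.*

**Proof** Shift each point of the support of $\Delta$ in this way, keeping the coefficients of $y^*$. We obtain $\hat y\in C(A)$ with $\|\hat y-y^*\|\le2\theta\,tr(y^*)\le2\theta\Lambda$. Now use Lemma 2 ii. ∎

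In the two theorems below, the running time includes writing down the LCPs and reading their solutions, but not solving them.

**Theorem 1** *Consider a rational Cartesian $P_*(\kappa)$-SCHLCP, given together with $\kappa$, $\epsilon$ and a point satisfying (IPC), of total binary length $N$.*

*i. An $\epsilon$-solution can be computed deterministically in time $N^{O(\log N)}$, using a subroutine for LCPs whose matrices are $P$-matrices of handicap at most $\kappa$.*

*ii. There is a Las Vegas version with expected time $N^{O(\log N)}$ in which every such LCP has binary length $N^{O(1)}$.*

**Proof** For $p\in\Delta_i$ we have

$$F\big((1-\theta)p+\theta e^{(i)}/r_i\big)\le r\log(r/\theta)\le c_0-1.$$

Hence the slices in $\mathcal S_0$ have depth in $[1,c_0]$, and their union satisfies the assumption of Lemma 11. By Lemmas 10 and 11, the output of $\mathrm{REC}(\mathcal S_0,k_0,\delta_1)$ is within $\delta_0$ of $z^*$. Lemma 1 turns it into an $\epsilon$-solution.

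We next bound the precision. Both $\log\Lambda$ and $\log(1/\delta_1)$ are $N^{O(1)}$. So $c_0=N^{O(1)}$ and $k_0=O(\log N)$. By (6), every accuracy $\delta$ that occurs satisfies

$$\log\frac1{\delta^-}\le5^{k_0+2}\Big(\log\frac1{\delta_1}+\log(4\Lambda)\Big)=N^{O(1)}.$$

By (12), Algorithm 4.1 then has $g=O(\log N)$ and $\nu_g=N^{O(1)}$.

Every vector $z_t$, at any level, is a rounded vector from Algorithm 4.1. It has norm at most $\Lambda$, and hence polynomial length. The polytope of every slice is some $\Pi_i$ with at most $k_0+g$ additional inequalities. Its level $c\in[0,c_0]$ also has polynomial length. Thus each use of Lemmas 3 and 5 takes time $N^{O(1)}$, and each core has a description of length $N^{O(1)}$.

Each level of Algorithm 4.2 makes $n+1$ calls, on families at most $n+1$ times as large as its own. So Algorithm 4.1 is called $(n+1)^{k_0}$ times, each time with at most $m(n+1)^{k_0}$ slices. A member of $\mathcal G_t$ is determined by one of these slices and fewer than $g$ rounds. Therefore

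$$|\mathcal G_t|\le m(n+1)^{k_0}(ng+2)^g=N^{O(\log N)}.$$

Together with Lemma 6, this proves i.

For ii we change only the computation of $z(A_t)$ in Algorithm 4.1. Let $\mathcal E$ be the list of cores. Say that $E\in\mathcal E$ *violates* $\mathcal F\subseteq\mathcal E$ if $\langle p,z(\bigcup\mathcal F)\rangle<0$ for some $p\in E$. This can be tested by linear programming.

No member of $\mathcal F$ violates $\mathcal F$. By uniqueness in (4), adding members that do not violate $\mathcal F$ leaves the solution unchanged. These are the two axioms of a violator space [14]. Its combinatorial dimension is at most $n$, because at most $n$ members of $\mathcal F$ cover the support of $\bigcup\mathcal F$, and they have the same solution.

In such a space, Clarkson's reweighting algorithm finds a subfamily without violators in an expected $O(n\log|\mathcal E|)$ rounds [7,14]. Each round computes the violators of a subfamily with at most $6n^2$ members. The final subfamily has solution $z(A_t)$. By Lemma 6, each round needs one LCP of length $N^{O(1)}$. ∎

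For factors of bounded rank, Helly's theorem replaces the recursion.

**Theorem 2** *Fix $\bar r$. In the setting of Theorem 1, suppose that every simple factor has rank at most $\bar r$. Then an $\epsilon$-solution can be computed deterministically in polynomial time with the same subroutine. For $\bar r\le2$ one call suffices.*

**Proof** If $r_i=1$, let $E_i=\Delta_i$, which is a point. If $r_i=2$, then $\Delta_i=\{p:tr(p)=1,\ \|p\|^2\le1\}$. In this case apply Lemma 4 to $\mathcal Q(p)=\|p\|^2$ with $\gamma=\theta/2$. Let $E_i\subseteq\Delta_i$ be the projection of the set $\{(p,\xi)\in Z:tr(p)=1,\ \chi(\xi)\le1\}$. The shifted points of Lemma 11 have squared norm at most $1-\theta/2$, so they belong to $E_i$.

Let $A$ be the union of these sets $E_i$ and of the sets $\Delta_i$ with $r_i\ge3$. By Lemmas 1 and 11 it suffices to find $z(A)$ within $\delta_1$. For $\bar r\le2$, Lemma 6 does so.

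A simple factor with $3\le r_i\le\bar r$ has dimension at most $\bar n=3\bar r^2$. We construct a run in $A$ with accuracy $\delta_1$. Choose an integer $c'=N^{O(1)}$ with $c'\ge r\log(2r\Lambda/\tau)$. For a block with $r_i\ge3$ and a set $I$ of earlier rounds, put

$$\Pi_I=\Pi_i\cap\bigcap_{t\in I}H_t,\qquad v_I=\min_{\Pi_I}F.$$

For every such block and every $I$ with $|I|\le\bar n$, apply Lemma 3 to $(\Pi_I,c')$ with $\gamma=d_0/16$. If a point is returned, choose a rational $c_I$ with $\frac34d_0\le c_I-v_I\le d_0$, and form the core $E((\Pi_I,c_I),d_0,d_0/2)$. This core is formed whenever $v_I\le c'$, and it contains

$$\{p\in\Pi_I:F(p)\le v_I+d_0/4\}.$$

Let $A_t$ be the union of the sets $E_i$ and of all cores formed from rounds before $t$.

Points of the sets $E_i$ are never exposed. Let $p\in\Delta_i$, with $r_i\ge3$, be exposed in rounds $t_1<t_2<\dots$. Put $v_\ell=v_{\{t_1,\dots,t_\ell\}}$. Lemma 8 with $a=e^{(i)}/r_i$ shows that $0\le v_\ell\le c'$.

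The convex set $\{p\in\Pi_i:F(p)<v_\ell\}$ and the halfspaces $H_{t_1},\dots,H_{t_\ell}$ have no common point. By Helly's theorem in the hyperplane $tr(p)=1$, some $I\subseteq\{t_1,\dots,t_\ell\}$ with $|I|\le\bar n$ satisfies $v_I=v_\ell$. The halfspace $H_{t_{\ell+1}}$ misses the core belonging to $I$. Hence $v_{\ell+1}\ge v_\ell+d_0/4$.

So no point is exposed more than $4c'/d_0$ times, and Lemma 7 applies with $T=4nc'/d_0+1=N^{O(1)}$. There are at most $m(T+1)^{\bar n}$ cores. Rounding the vectors $z_t$ as before, we keep each core of polynomial length. This proves the theorem. ∎

The case $\bar r\le2$ is essentially a consequence of [4]. We now draw two conclusions. Quasi-polynomial time means $2^{(\log N)^{O(1)}}$.

**Corollary 1** *The following statements are equivalent.*

*i. $P$-matrix LCPs can be solved in quasi-polynomial time.*

*ii. An $\epsilon$-solution of a Cartesian $P_*(\kappa)$-SCHLCP, with the input of Section 2, can be computed in quasi-polynomial time.*

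*For simple factors of rank at most a fixed $\bar r\ge1$, the equivalence also holds for polynomial time.*

**Proof** Theorems 1 and 2 give the implication from i to ii. Conversely, a $P$-matrix LCP of length $L$ is an instance with $\mathcal V_i=\mathbb R$. It has a strictly feasible point, which can be found by linear programming, and its handicap is at most $2^{O(L)}$ [10]. Its exact solution can be recovered in polynomial time from an $\epsilon$-solution with $\log(1/\epsilon)=L^{O(1)}$ [16]. ∎

For weights $\omega_1,\dots,\omega_m>0$, replace each block product in the definition of $\pi$ by $\omega_i\langle u^{(i)},v^{(i)}\rangle$. Let $\kappa^*\le\kappa$ be the infimum, over all weights, of the parameters for which $(Q,R)$ has the resulting property.

**Corollary 2** *With the input of Section 2, and without assuming a subroutine, an $\epsilon$-solution can be computed in each of the following ways.*

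*i. By solving $\sqrt{1+\kappa}\,N^{O(\log N)}$ linear systems and linear programs, each of dimension $N^{O(\log N)}$, after and between which the reduction itself takes total time $N^{O(\log N)}$.*

*ii. In time $(1+\kappa^*)N^{O(\log N)}$, without knowledge of $\kappa^*$ or of the weights.*

*For simple factors of bounded rank, $N^{O(\log N)}$ can be replaced by $N^{O(1)}$.*

**Proof** By [19, Theorem 1.2], a $P_*(\kappa)$-LCP of length $L$ can be solved with $\sqrt{1+\kappa}\,L^{O(1)}$ linear systems and linear programs. Using this algorithm as the subroutine gives i.

By [10, Theorem 1.5], such an LCP can also be solved in time polynomial in $L$ and linear in the infimum of the handicap over positive row scalings. The formula for the block products in the proof of Lemma 1 shows that $M$ inherits every weighted inequality satisfied by $(Q,R)$. By (17), multiplying the rows $I_i$ of $W+\gamma I$ by $\omega_i$ gives a matrix that satisfies the unweighted inequality with the same parameter. The infimum is therefore at most $\kappa^*$ for all our LCPs, which gives ii. ∎

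## 6 Concluding remarks

We reduced the Cartesian $P_*(\kappa)$-SCHLCP, with $\kappa$ and a strictly feasible point given, to ordinary $P$-matrix LCPs without increasing the handicap. The reduction is quasi-polynomial for all symmetric cones and polynomial when the simple factors have bounded rank. Up to this overhead, any complexity bound for $P_*(\kappa)$-LCPs in terms of input length and handicap carries over to the Cartesian problem, with no further Jordan-algebraic analysis.

We have not given a faster algorithm for $P$-matrix LCPs themselves. We also do not know whether the reduction can be made polynomial for semidefinite cones of unbounded order. The main obstacle is that Algorithm 4.2 makes $n+1$ calls on each of its $O(\log N)$ levels.

## Appendix

We recall some facts on Euclidean Jordan algebras from [12]. Every element $x$ of an algebra of rank $r$ has a spectral decomposition $x=\sum_{j=1}^r\lambda_j(x)c_j$ with respect to a Jordan frame. Its trace and determinant are the sum and the product of the eigenvalues $\lambda_j(x)$. The inner product is $\langle x,s\rangle=tr(x\circ s)$, so $\|x\|^2=\sum_j\lambda_j(x)^2$.

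The cone of squares is self-dual and consists of the elements with nonnegative eigenvalues. We write $x\succeq0$ for its elements and $x\succ0$ for its interior points. We always have $-\|x\|e\preceq x\preceq\|x\|e$. If $x\succeq0$, then $\|x\|\le tr(x)\le\sqrt r\|x\|$.

The quadratic representation is $P(a)x=2a\circ(a\circ x)-a^2\circ x$. For $a\succ0$ it is a self-adjoint, positive definite automorphism of the cone, and

$$P(a^{-1/2})^2=P(a^{-1}),\qquad P(a^{-1/2})a=e,\qquad\det(P(a^{-1/2})x)=\frac{\det x}{\det a}.$$

A simple algebra of rank $r\ge3$ consists of the Hermitian $r\times r$ matrices over the real numbers, the complex numbers or the quaternions, or, for $r=3$, over the octonions. Its dimension is thus at most $3r^2$.

If $\phi$ is convex, then so is $x\mapsto\sum_j\phi(\lambda_j(x))$, see [2]. For rational $x$, Newton's identities give the polynomial $\prod_j(t-\lambda_j(x))$ from the rational numbers $tr(x^k)$. Hence the eigenvalues can be approximated to any precision in polynomial time.
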